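# Empirical Bernstein inequalities for unbounded self-adjoint operators under a one-dimensional moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bernstein inequalities for random operators learn the variance from the data, but they need advance information on the norm of an observation. The intrinsic-dimension inequality of Martinez-Taboada and Ramdas needs almost sure bounds on two norms, as well as independence. We show that no information about any norm is needed. It suffices to know a bound on the conditional $p$-th moments of the scalars $\langle u,X_iu\rangle$, and martingale dependence is allowed. Under this assumption we prove a closed-form, intrinsic-dimension empirical Bernstein inequality that holds in the Loewner order and at all times. The moment bound contributes a remainder whose order and leading constant are optimal. For $p>2$ and a fixed sample size, we give a radius whose limit is strictly below the intrinsic Bernstein oracle. A further radius converges to the exact Gaussian quantile at every i.i.d. law in the model with nonzero trace-class variance.

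## 1 Introduction

Covariance operators, kernel operators and Hessians are usually estimated by averaging random self-adjoint operators $X_1,\dots,X_n$ with mean $\mu$. To certify such an estimate, one needs an observable bound on the operator norm of

$$M_n:=\sum_{k=1}^n(X_k-\mu).$$

Martinez-Taboada and Ramdas [1, Theorems 5.5 and 5.6] gave such a bound that is free of the ambient dimension. They assume independent observations with common moments, in particular a common variance $\Sigma=\mathbb E(X_k-\mu)^2$. They also assume known constants with $\|X_k\|\le c$ and $\operatorname{tr}X_k^2\le B$ almost surely. Their $(1-\delta)$-confidence radius, multiplied by $\sqrt n$, converges to

$$r_{\rm int}:=\sqrt{2\|\Sigma\|\log\frac{2\operatorname{tr}\Sigma}{\delta\|\Sigma\|}}.\tag{1}$$

They leave open unbounded observations, dependence, and adaptation to noncommutativity. Boundedness already excludes the sample covariance of Gaussian vectors.

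One could replace boundedness by a known moment of $\|X_k\|$, but this presupposes much of what should be learned. For $X=x\otimes x$, such a bound is at least the trace of the covariance. We assume a known moment only for the one-dimensional marginals $\langle u,X_ku\rangle$. Our contributions are as follows.

- **An inequality without norm assumptions.** If the marginals have conditional $L^p$ norm at most $c$, for some $p>1$, then with probability $1-\delta$ and for all $n$,
$$\frac{\|M_n\|}{n}\le\sqrt{\frac{2\|\Sigma_n\|L}{n}}+\frac{2a_nL}{n}+c\Big(\frac{\ell}{n}\Big)^{1-1/p}.$$
Here $\Sigma_n$ is an empirical variance and $a_n$ is the larger of $c$ and the largest observed residual. Up to additive constants and iterated logarithms, $L=\log\frac{\operatorname{tr}\Sigma_n}{\delta\|\Sigma_n\|}$ and $\ell=\log\frac1\delta$. The full statement is in the Loewner order, so it is stronger in directions of small variance (Theorem 5.1).
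- **Smaller limits.** For $p>2$, a fixed-sample version has a limit strictly below (1). This holds under the assumptions of [1], and also for stationary ergodic data with trace-class variance (Theorem 5.2). Another version attains the exact Gaussian quantile for i.i.d. data, and can beat (1) by an arbitrarily large factor (Theorem 5.3). Both are valid in finite samples for unbounded, dependent data.
- **Lower bounds.** The last term above has the optimal leading constant, and $a_n$ cannot be replaced by $c$ (Proposition 5.4).

## 2 Related work

**Operator-valued dimension-free inequalities.** Oracle bounds in terms of the intrinsic dimension appear in [2, 3, 4]. We borrow the trace function $\operatorname{tr}(e^A-I-A)$ from [2, 3]. Jirak, Minsker, Shen and Wahl [5] prove Fuk–Nagaev versions for heavy tails. These bounds involve unknown population quantities.

**Empirical Bernstein inequalities.** The scalar theory includes [6, 7]. Wang and Ramdas [8] treat bounded matrices, including martingales, with a factor of the ambient dimension; see also [9]. Our exponential step adapts theirs, and our union bound over scales is the stitching method of [7]. Kroshnin and Suvorikova [10, Corollary 3.5] allow unbounded i.i.d. matrices, given an exponential Orlicz bound on the operator norm, again with the ambient dimension. The closest result is [1].

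**Gaussian-efficient confidence sets.** Valid scalar intervals of Gaussian limiting width are constructed in [11, 12, 13]. Ramdas and Martinez-Taboada [14] obtain them under martingale dependence and a known moment of order $p>2$. They also give ellipsoids for sub-Gaussian vectors of fixed dimension. We use their scheme of a pilot sample, a variance check and a fallback radius. Our Lemma B.2 is an operator-norm version of their Gaussian continuation argument. What Theorem 5.3 adds is the passage to infinite dimension with no prior control of a norm or of the decay of the spectrum. That step uses a pathwise regret inequality in the manner of Rakhlin and Sridharan [15].

**One-dimensional moments.** Marginal moments control the bias caused by deleting an unlikely event, a property called resilience in [16]. We combine it with a classical bound on sums of conditional probabilities [17]. This lets us truncate at any observable event without knowing its probability.

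## 3 Background

### 3.1 Operator theory

Let $\mathbb H$ be a separable Hilbert space, and let $\mathcal S$ be the real Hilbert space of self-adjoint Hilbert–Schmidt operators on it. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We use three standard facts.

- On matrices, $\operatorname{tr}\exp$ is monotone in the Loewner order $\preceq$.
- For a self-adjoint matrix $A$, the map $X\mapsto\operatorname{tr}\exp(A+\log X)$ is concave on $X\succ0$ (Lieb [18]).
- If $f(0)=0$ and $f$ is $K$-Lipschitz on an interval containing the spectra of $A,A'\in\mathcal S$, then $\|f(A)-f(A')\|_2\le K\|A-A'\|_2$.

Put $\phi(x)=e^x-1-x$, with inverse $\phi^{-1}$ on $[0,\infty)$, and $\psi(x)=-\log(1-|x|)-|x|$. For $|x|<1$,

$$\frac{x^2}{2}\le\psi(x)\le\frac{x^2}{2(1-|x|)},\qquad x-\psi(x)\le\log(1+x).\tag{2}$$

### 3.2 The Gaussian benchmark

For a trace-class covariance $\mathcal K\ne0$ on $\mathcal S$, let $G_{\mathcal K}$ be a centered Gaussian element with that covariance. The distribution function of $\|G_{\mathcal K}\|$ is continuous and strictly increasing on $[0,\infty)$, a standard consequence of log-concavity. Define $q_{\mathcal K}(\alpha)$ by $\mathbb P(\|G_{\mathcal K}\|>q_{\mathcal K}(\alpha))=\alpha$.

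For i.i.d. observations with covariance $\mathcal K$, the Hilbert-space central limit theorem gives $M_n/\sqrt n\Rightarrow G_{\mathcal K}$. So if $R_n$ is a valid $(1-\delta)$-radius around the sample mean and $\sqrt nR_n$ converges to a constant, that constant is at least $q_{\mathcal K}(\delta)$.

## 4 Oracle concentration inequalities

This section gives an inequality whose parameters are fixed in advance, so that tuning it well requires knowledge of the variance. Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k=\sigma(X_1,\dots,X_k)$.

**Assumption 4.1.** The $X_k$ take values in $\mathcal S$. There are an unknown bounded self-adjoint operator $\mu$ and known constants $c>0$ and $p\in(1,\infty]$ such that, for every $k$ and every unit vector $u$, almost surely

$$\mathbb E_{k-1}\langle u,X_ku\rangle=\langle u,\mu u\rangle,\qquad\big(\mathbb E_{k-1}|\langle u,X_ku\rangle|^p\big)^{1/p}\le c.$$

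For $p=\infty$ the second condition means $\|X_k\|\le c$, so Assumption 5.1 of [1] is a special case. For $p<\infty$ the norm may have no finite moment at all. For example, let $(e_j)$ be orthonormal and let $X=w_j^{-1/p}e_j\otimes e_j$ with probability $w_j\propto1/(j\log^2j)$, $j\ge2$. Then $c=1$ works, while $\mathbb E\|X\|^s=\infty$ for every $s>0$.

Let $m_k\in\mathcal S$ be any predictable guess of $X_k$ with $\|m_k\|\le c$, and set

$$Y_k:=X_k-m_k,\qquad\omega(x):=c\,(x^{1-1/p}+x).$$

The next lemma says that, as long as the data obey a constraint, $M_n$ is close to a martingale built from increments that are forced to obey it. The distance does not depend on the constraint or on the dimension. All proofs are in the appendices.

**Lemma 4.2 (Truncation).** Grant Assumption 4.1 and let $\delta_2\in(0,1)$. Let $E_1\supseteq E_2\supseteq\cdots$ be events with $E_k\in\mathcal F_k$ such that $Y_k':=Y_k1_{E_k}$ is bounded in $\mathcal S$. Put $M_n'=\sum_{k\le n}(Y'_k-\mathbb E_{k-1}Y_k')$. With probability at least $1-\delta_2$, for every $n$ such that $E_n$ occurs,

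$$\|M_n-M_n'\|\le n\,\omega\Big(\frac{\log(1/\delta_2)}{n}\Big).$$

For $\theta>0$, let $W_n=\sum_{k\le n}\psi(\theta Y_k)$. We set $\operatorname{tr}W_n=\infty$ if $\theta\|Y_k\|\ge1$ for some $k\le n$. Taking a bound on $\operatorname{tr}W_n$ as the constraint gives our master theorem.

**Theorem 4.3 (Master theorem).** Grant Assumption 4.1. Fix $\theta,b>0$, $H\in\mathcal S$ and $\delta_1,\delta_2\in(0,1)$. With probability at least $1-\delta_1-\delta_2$, for every $n$ with $\operatorname{tr}W_n\le b$,

$$\pm M_n\preceq\frac{W_n-H}{\theta}+\left[\frac1\theta\,\phi^{-1}\Big(\frac{2(\operatorname{tr}\phi(H)+b)}{\delta_1}\Big)+n\,\omega\Big(\frac{\log(1/\delta_2)}{n}\Big)\right]I.$$

The offset $H$ is a guess of $W_n$. We take $H=0$ for a bound that needs no tuning, and estimate $H$ from a pilot sample for a sharp one.

## 5 Empirical concentration inequalities

Assumption 4.1 is in force throughout this section, and $\delta\in(0,1)$.

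### 5.1 Auxiliary random variables

Define

$$\Sigma_n:=\frac1n\sum_{k\le n}Y_k^2,\qquad a_n:=c\vee\max_{k\le n}\|Y_k\|.$$

For a variance level $v>0$, put

$$d:=1\vee\frac{\operatorname{tr}\Sigma_n}{v},\qquad J:=3+\log_2\frac{a_n+\sqrt{nv}}{c},$$

$$L:=\min\Big\{i\in\mathbb N:\ i\ge13,\ i-4\log i\ge\log\frac{J^2d}{\delta}\Big\},\qquad\ell:=\log\frac{L^3J^2}{\delta}.$$

These quantities are observable, and $\ell\le L$. With $\Lambda=\log(J^2d/\delta)$, we have $L=\Lambda+4\log\Lambda+O(1)$.

### 5.2 The empirical Bernstein inequality

**Theorem 5.1 (Empirical Bernstein inequality for unbounded operators).** With probability at least $1-\delta$, simultaneously for all $n\ge1$ and $v>0$,

$$\pm\frac{M_n}{n}\preceq\sqrt{\frac{L}{2nv}}\,(\Sigma_n+vI)+\Delta I,\qquad\Delta:=\frac{2a_nL}{n}+c\Big(\frac\ell n\Big)^{1-1/p}.\tag{3}$$

In particular, taking $v=\|\Sigma_n\|\vee(c^2/n)$,

$$\frac{\|M_n\|}{n}\le R_n(\delta):=\sqrt{\frac{2vL}{n}}+\frac{2a_nL}{n}+c\Big(\frac\ell n\Big)^{1-1/p}.\tag{4}$$

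For a unit vector $u$ with $\langle u,\Sigma_nu\rangle>0$, we may take $v=\langle u,\Sigma_nu\rangle$. The error in direction $u$ is then at most $\sqrt{2\langle u,\Sigma_nu\rangle L/n}+\Delta$, so each direction is charged its own variance.

No constant like $B$ appears. By comparison, the radius of [1] is at least $c^{1/2}B^{1/4}/n$ on every sample.

### 5.3 Sharpness

Theorem 5.1 pays iterated logarithms for its uniformity. At a fixed sample size $n\ge4$, a pilot sample removes them from the leading term. In this subsection and the next, take $m_1=0$ and $m_{k+1}=\bar X_k\min\{1,c/\|\bar X_k\|\}$, where $\bar X_k$ is the sample mean. Put

$$n_0=\lfloor\sqrt n\rfloor,\qquad N=n-n_0,\qquad\delta_0=\frac{\delta}{2+\log n}.$$

For a statistic $T\in[0,\infty]$, define

$$\mathsf R_n[T]:=\min\Big\{R_n(\delta_0),\ \frac{n_0R_{n_0}(\delta_0)+T}{n}\Big\}.$$

By Theorem 5.1 and the triangle inequality, $\mathsf R_n[T]$ is a valid $(1-\delta)$-radius around $\bar X_n$ whenever

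$$\mathbb P(\|M_n-M_{n_0}\|>T)\le\delta-\delta_0.\tag{5}$$

Our first choice of $T$ comes from Theorem 4.3. From the pilot, compute

$$d_0=\frac{\operatorname{tr}\Sigma_{n_0}}{\|\Sigma_{n_0}\|},\quad L_0=\log\frac{2d_0}{\delta},\quad\theta=\sqrt{\frac{2L_0}{N\|\Sigma_{n_0}\|}},\quad H=\frac{L_0\Sigma_{n_0}}{\|\Sigma_{n_0}\|},\quad b=\operatorname{tr}H+\frac{d_0}{20}.$$

Let $W=\sum_{n_0<k\le n}\psi(\theta Y_k)$. If $\Sigma_{n_0}=0$ or $\operatorname{tr}W>b$, put $T^{\rm B}=\infty$. Otherwise put

$$T^{\rm B}=\frac1\theta\left[\|W-H\|+\phi^{-1}\Big(\frac{2(\operatorname{tr}\phi(H)+b)}{\delta-2\delta_0}\Big)\right]+N\omega\Big(\frac{\log(1/\delta_0)}{N}\Big).$$

**Theorem 5.2 (Sharpness).** For every $n\ge4$, $\mathbb P(\|\bar X_n-\mu\|\le\mathsf R_n[T^{\rm B}])\ge1-\delta$.

Suppose further that $p>2$, $\delta\le1/2$, and one of the following holds:

- the $X_k$ satisfy Assumption 5.1 of [1];
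- the sequence $(X_k)$ is stationary and ergodic, with $\mathbb E\|X_1\|_2^2<\infty$.

If $\Sigma=\mathbb E(X_1-\mu)^2\ne0$, then $\sqrt n\,\mathsf R_n[T^{\rm B}]$ converges almost surely to a constant strictly smaller than $r_{\rm int}$.

### 5.4 The Gaussian quantile

The operator $\Sigma$ does not record how far the observations are from commuting, but their covariance on $\mathcal S$ does. To use it, we split each observation into a finite corner and a remainder.

Let $p>2$ and $\bar p=p\wedge3$. Fix an orthonormal basis of $\mathbb H$. Let $P$ project onto its first $r=\lceil\log n\rceil$ vectors, with $P=I$ if there are fewer. Put $Z_k=X_k-PX_kP$.

Let $\mathcal K_0$ and $\mathcal K_1$ be the sample covariances of the vectors $PX_kP\in P\mathcal SP$ over $k\le n_0$ and over $n_0<k\le n$, with denominators $n_0$ and $N$. Write $\mathcal I$ for the identity of $P\mathcal SP$. Set

$$\eta=\frac{c^2}{\log^4n},\quad h=cn^{1/10},\quad\varepsilon=\frac1{n_0}\sum_{k\le n_0}(\|Z_k\|\wedge h)^2+\frac{c^2}{\log^2n},\quad\gamma=\frac\delta{10}\wedge\frac{\sqrt\varepsilon}{c}.$$

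Consider the observable conditions

$$3rcN^{1/\bar p-1/2}\le\gamma\sqrt\eta,\qquad\|\mathcal K_1-\mathcal K_0\|\le\eta,\qquad\sum_{n_0<k\le n}(\|Z_k\|\wedge h)^2\le N\varepsilon.\tag{6}$$

If one of them fails, put $T^{\rm G}=\infty$. Otherwise put

$$\begin{aligned}T^{\rm G}={}&\sqrt N\Big[q_{\mathcal K_0+3\eta\mathcal I}(\delta-\delta_0-4\gamma)+2r\sqrt{\eta/\gamma}\Big]\\&+\sqrt{\frac{N\varepsilon+h^2+N(2c)^{\bar p}h^{2-\bar p}}{\gamma}}+\frac72\Big(h^2+\sum_{n_0<k\le n}\|Z_k\|_2^2\Big)^{1/2}.\end{aligned}$$

**Theorem 5.3 (Gaussian sharpness).** Let $p>2$. For every $n\ge4$, $\mathbb P(\|\bar X_n-\mu\|\le\mathsf R_n[T^{\rm G}])\ge1-\delta$. If the $X_k$ are i.i.d. with $\mathbb E\|X_1\|_2^2<\infty$ and covariance $\mathcal K\ne0$, then

$$\sqrt n\,\mathsf R_n[T^{\rm G}]\longrightarrow q_{\mathcal K}(\delta)\quad\text{almost surely}.$$

The last term of $T^{\rm G}$ has no factor that depends on $\gamma$. This matters because the average of $\|Z_k\|_2^2$ may vanish arbitrarily slowly, at a rate the pilot cannot predict.

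By Section 3.2, no valid radius around the sample mean has a smaller constant limit. The gain over (1) is unbounded. For symmetric $D\times D$ matrices with independent sign entries, $q_{\mathcal K}(\delta)\sim2\sqrt D$ as $D\to\infty$, whereas $r_{\rm int}=\sqrt{2D\log(2D/\delta)}$.

### 5.5 Lower bounds

**Proposition 5.4.** Let $1<p<\infty$ and $\delta<1/2$.

(a) Consider any ball, with data-dependent center and radius $R$, that covers $\mu$ with probability at least $1-\delta$ under all i.i.d. laws satisfying Assumption 4.1. Let $\kappa\in(0,1]$ and $s\in(2\delta,1)$. Under any i.i.d. law whose marginal $p$-th moments are at most $(1-\kappa)c^p$,

$$\mathbb P\Big(R\ge\kappa^{1/p}c\,(1-s^{1/n})^{1-1/p}\Big)\ge1-\frac{2\delta}{s}.$$

(b) Inequality (4) becomes false if the term $2a_nL/n$ is replaced by $2cL/n$, even after the whole radius is multiplied by a constant depending on $p$ and $\delta$.

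Part (a) is the usual scalar argument with an unseen atom, as in [19]. We include it to calibrate the upper bounds.

For $X_k\equiv0$, it forces a nonrandomized radius to be at least $c(1-(2\delta)^{1/n})^{1-1/p}$. With $m_k=0$, the ratio of $R_n(\delta)$ to this quantity tends to $1$ when $\delta\to0$ and $\log(1/\delta)=o(n)$. Hence the constant $1$ in the last term of (4) is optimal.

For $p\le2$, part (a) keeps $\sqrt nR$ above a fixed multiple of $c$ with positive probability, however small $\Sigma$ is. Hence the sharpness statements require $p>2$.

## 6 Applications

**Covariance operators.** Let $X_k=x_k\otimes x_k$ for i.i.d. vectors $x_k$. Write $C=\mu$ and $\widehat C=\bar X_n$. Assumption 4.1 asks only that $\mathbb E|\langle u,x_1\rangle|^{2p}\le c^p$ for unit $u$. For a centered real Gaussian process with $\|C\|\le\kappa$, one can take $p=3$ and $c=15^{1/3}\kappa$, with no knowledge of $\operatorname{tr}C$. In general, the limits in Theorems 5.2 and 5.3 apply once $p>2$, $\Sigma\ne0$ and $\mathbb E\|x_1\|^4<\infty$. No bound on this last moment has to be known.

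**Kernel and functional PCA.** An operator-norm ball gives every eigenvalue the same error bar, and (3) does better. Take $m_k=0$, so that $\Sigma_n\preceq a_n\widehat C$. Let $\lambda_j$ and $\widehat\lambda_j$ be the min–max eigenvalues of $C$ and $\widehat C$.

For $\widehat\lambda_j>0$, choose $v=a_n\widehat\lambda_j$ and put $t=\sqrt{a_nL/(2n\widehat\lambda_j)}$. Then (3) gives

$$\pm(\widehat C-C)\preceq t\,(\widehat C+\widehat\lambda_jI)+\Delta I.$$

Apply the min–max principle, noting that the resulting lower bound is trivial if $t>1$. With probability at least $1-\delta$, for all $n$ and all such $j$,

$$|\widehat\lambda_j-\lambda_j|\le\sqrt{\frac{2a_n\widehat\lambda_jL}{n}}+\Delta.$$

Here $L$ and $\Delta$ are evaluated at this $v$, and $d\le\operatorname{tr}\widehat C/\widehat\lambda_j$. Small eigenvalues thus receive short intervals, without an eigengap and without a bounded kernel.

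## 7 Conclusion

A moment bound on one-dimensional marginals is enough for intrinsic-dimension empirical Bernstein inequalities under martingale dependence. When $p>2$, it is also enough to reach the smallest possible limiting radius around the sample mean.

We have not shown that our radii are smaller than that of [1] at every sample size. In particular, the parameters in Section 5.4 were chosen for a short proof, and (6) holds only for very large $n$. The Gaussian limit is proved only for i.i.d. data. Better finite-sample calibration, and Gaussian limits for dependent data, remain open.

## References

[1] D. Martinez-Taboada and A. Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.

[2] D. Hsu, S. Kakade and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 2012.

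[3] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

[4] D. Martinez-Taboada and A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.

[5] M. Jirak, S. Minsker, Y. Shen and M. Wahl. Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948.

[6] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[7] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[8] H. Wang and A. Ramdas. Sharp matrix empirical Bernstein inequalities. arXiv:2411.09516.

[9] B. Chugg and A. Ramdas. Closed-form empirical Bernstein confidence sequences for scalars and matrices. arXiv:2512.21300.

[10] A. Kroshnin and A. Suvorikova. Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878.

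[11] J. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.

[12] M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922.

[13] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[14] A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

[15] A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

[16] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[17] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1973.

[18] E. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 1973.

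[19] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[20] B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.

[21] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

## A Proofs

We use Ville's inequality: a nonnegative supermartingale started at $x>0$ ever reaches $x/\alpha$ with probability at most $\alpha$.

### A.1 Proof of Lemma 4.2

Let $\pi_k=\mathbb P_{k-1}(E_k^c)$. The events decrease and $(1-\pi)e^\pi\le1$, so $1_{E_n}\exp(\sum_{k\le n}\pi_k)$ is a nonnegative supermartingale started at $1$. Hence, with probability at least $1-\delta_2$,

$$\sum_{k\le n}\pi_k\le\log(1/\delta_2)\quad\text{whenever }E_n\text{ occurs}.$$

Put $D_k=\mathbb E_{k-1}Y_k'-(\mu-m_k)$. For a unit vector $u$, Hölder's inequality gives

$$|\langle u,D_ku\rangle|=\big|\mathbb E_{k-1}[\langle u,(X_k-m_k)u\rangle1_{E_k^c}]\big|\le c\pi_k^{1-1/p}+c\pi_k.$$

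Taking the supremum over a countable dense set of $u$ yields $\|D_k\|\le\omega(\pi_k)$.

On $E_n$ we have $Y_k'=Y_k$ for all $k\le n$, so $M_n-M_n'=\sum_{k\le n}D_k$. By concavity, $\sum_{k\le n}\omega(\pi_k)\le n\,\omega(n^{-1}\sum_{k\le n}\pi_k)$. Since $\omega$ is increasing, the claim follows. ∎

### A.2 Proof of Theorem 4.3

Take $E_k=\{\operatorname{tr}W_k\le b\}$ in Lemma 4.2, and put $W_n'=\sum_{k\le n}\psi(\theta Y_k')$. Then $\operatorname{tr}W_n'\le b$ always. It follows that $\|\theta Y_k'\|_2^2\le2b$ and that $\|\theta Y_k'\|$ is bounded away from $1$.

For each sign, let $A_n=H\pm\theta M_n'-W_n'$. Apply Lemma B.1 conditionally, with $A=A_{n-1}$ and $Z=\pm\theta Y_n'$. Since $\psi$ is even, it shows that

$$\operatorname{tr}\phi(A_n)+b-\operatorname{tr}W_n'$$

is a nonnegative supermartingale. It starts at $\operatorname{tr}\phi(H)+b$. So with probability at least $1-\delta_1$, for both signs and all $n$,

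$$\operatorname{tr}\phi(A_n)\le x:=\frac{2(\operatorname{tr}\phi(H)+b)}{\delta_1}.$$

As $\phi\ge0$, this implies $A_n\preceq\phi^{-1}(x)I$. On $E_n$ we have $W_n'=W_n$. Rearrange, and use Lemma 4.2 to pass from $M_n'$ to $M_n$. ∎

### A.3 Proof of Theorem 5.1

For integers $i\ge13$, $j\ge1$ and $0\le k\le i-2$, put

$$s_{ijk}=c\,2^{j-1}\Big(1+\frac{k}{i-1}\Big),\qquad w_{ijk}=\frac{12}{i(i-1)^2j(j+1)}.$$

The weights sum to $1$. Apply Theorem 4.3 to each triple, with

$$H=0,\qquad\theta=\frac1{s_{ijk}},\qquad\delta_1=\delta_2=\frac{\delta w_{ijk}}2,\qquad b=\frac{\delta w_{ijk}\,\phi(i-1)}4.$$

Then $\phi^{-1}(2b/\delta_1)=i-1$. All the conclusions hold together with probability at least $1-\delta$, and we work on that event.

Given $n$ and $v$, take $i=L$ and $t=\sqrt{nv/(2L)}$. The grid $(s_{Ljk})_{j,k}$ starts at $c$, and its consecutive ratios are at most $L/(L-1)$. So it contains a point $s=s_{Ljk}$ with

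$$a_n+t\le s\le\frac{L}{L-1}(a_n+t).$$

From $c2^{j-1}\le s\le2(a_n+\sqrt{nv})$ we get $j+1\le J$. Hence $w_{Ljk}\ge12/(L^3J^2)$ and $\log(1/\delta_2)\le\ell$. By (2),

$$W_n\preceq\frac{n\Sigma_n}{2s(s-a_n)}\preceq\frac{n\Sigma_n}{2st},\qquad\operatorname{tr}W_n\le\frac{n\operatorname{tr}\Sigma_n}{2t^2}\le Ld.$$

Since $\phi(L-1)\ge e^L/3$ for $L\ge13$, the definition of $L$ gives

$$b\ge\frac{\delta e^L}{L^3J^2}\ge Ld.$$

The conclusion for this triple therefore applies at time $n$:

$$\pm M_n\preceq sW_n+\big[s(L-1)+n\omega(\ell/n)\big]I\preceq\frac{n\Sigma_n}{2t}+\big[Lt+La_n+c\ell+cn^{1/p}\ell^{1-1/p}\big]I.$$

Use $c\ell\le a_nL$ and divide by $n$ to obtain (3). If $v\ge\|\Sigma_n\|$, then $\Sigma_n+vI\preceq2vI$, which gives (4). ∎

### A.4 Proof of Theorem 5.2

*Coverage.* Given the pilot, the remaining observations satisfy Assumption 4.1, and $\theta,H,b$ are constants. Theorem 4.3 with $\delta_1=\delta-2\delta_0$ and $\delta_2=\delta_0$ gives (5).

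*Convergence of the variance.* All limits below are almost sure. Under either hypothesis, the strong law or the ergodic theorem gives $\bar X_n\to\mu$ in $\mathcal S$. Since $\|\mu\|\le c$, also $m_n\to\mu$ in $\mathcal S$.

The same theorems give convergence of the trace and of every matrix entry of $n^{-1}\sum_{k\le n}(X_k-\mu)^2$ to those of $\Sigma$. For positive trace-class operators, weak convergence together with convergence of traces implies trace-norm convergence [20, Chapter 2]. Moreover,

$$\|Y_k^2-(X_k-\mu)^2\|_1\le2\|X_k-\mu\|_2\|m_k-\mu\|_2+\|m_k-\mu\|_2^2,$$

and the averages of the right side vanish by Cauchy–Schwarz. Thus $\|\Sigma_n-\Sigma\|_1\to0$. It follows that $\|Y_n\|_2^2/n\to0$, and so $a_n=o(\sqrt n)$.

In $R_{n_0}(\delta_0)$ we have $L=O(\log\log n)$, and in $R_n(\delta_0)$ we have $L\to\infty$. Therefore

$$n_0R_{n_0}(\delta_0)=o(\sqrt n),\qquad\sqrt nR_n(\delta_0)\to\infty.\tag{7}$$

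It remains to find the limit of $T^{\rm B}/\sqrt n$.

*The limit.* Let $d_*=\operatorname{tr}\Sigma/\|\Sigma\|$, $L_*=\log(2d_*/\delta)$ and $H_*=L_*\Sigma/\|\Sigma\|$. Both $H$ and $\frac{\theta^2}{2}\sum_{n_0<k\le n}Y_k^2$ converge to $H_*$ in trace norm. Since $\theta a_n\to0$, (2) shows that $W$ does too. Hence $\|W-H\|\to0$, and $\operatorname{tr}W\le b$ eventually.

The last term of $T^{\rm B}$ is $O(n^{1/p}\log\log n)=o(\sqrt n)$. Consequently

$$\frac{T^{\rm B}}{\sqrt n}\to\sqrt{\frac{\|\Sigma\|}{2L_*}}\;\phi^{-1}(x_*),\qquad x_*=\frac2\delta\Big(\operatorname{tr}(e^{H_*}-I)+\frac{d_*}{20}\Big).$$

Convexity of the exponential on $[0,L_*]$ gives $\operatorname{tr}(e^{H_*}-I)\le d_*(e^{L_*}-1)$. Also $L_*\ge\log4$, and $\frac{19}{20}e^x>1+2x$ for $x\ge\log4$. So

$$x_*\le e^{2L_*}-\tfrac{19}{20}e^{L_*}<\phi(2L_*).$$

The limit is thus strictly below $\sqrt{2\|\Sigma\|L_*}=r_{\rm int}$. ∎

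### A.5 Proof of Theorem 5.3

*Coverage.* Assumption 4.1 holds with $\bar p$ in place of $p$. Condition on the pilot. If the first condition in (6) fails, then $T^{\rm G}=\infty$. Otherwise apply Lemma B.2, with $\alpha=\delta-\delta_0-4\gamma>0$, and Lemma B.3 to the remaining observations. The failure probabilities add up to at most $\delta-\delta_0$, which is (5).

*The conditions (6) eventually hold.* The first holds eventually because $\gamma\ge(\delta/10)\wedge(1/\log n)$.

For the second, use the nested orthonormal bases of the corners described in the proof of Lemma B.2. By (8), the coordinates of $X_1$ and their pairwise products are uniformly bounded in $L^s$, where $s=\bar p/2\in(1,2)$. Independent centered variables satisfy $\mathbb E|\sum\zeta_k|^s\le2\sum\mathbb E|\zeta_k|^s$ [21]. By Doob's inequality, the centered copies $\zeta_k$ of any one coordinate or product therefore satisfy

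$$\mathbb P\Big(\max_{t\le2^j}\Big|\sum_{k\le t}\zeta_k\Big|>2^jj^{-8}\Big)=O\big(j^{8s}2^{-j(s-1)}\big).$$

This remains summable in $j$ after a union bound over the $O(j^4)$ coordinates and products of the corner of rank $2j+2$.

Let $\mathcal K_P$ be the covariance of $PX_1P$. By Borel–Cantelli, used at times $n_0$ and $n$, the entries of $\mathcal K_0-\mathcal K_P$ and $\mathcal K_1-\mathcal K_P$ are almost surely $O(\log^{-8}n)$, uniformly. The dimension is at most $r^2$, so both operator norms are $O(\log^{-6}n)=o(\eta)$.

For the third, apply Hoeffding's inequality to the variables $(\|Z_k\|\wedge h)^2\in[0,h^2]$. Each of the two sample averages is within $c^2/(2\log^2n)$ of their common mean, except with probability at most $2\exp(-n_0n^{-2/5}/(2\log^4n))$. This is summable in $n$.

*The limit.* The quantity $\|X_k-PX_kP\|_2$ decreases to $0$ as the rank of $P$ increases. Applying the strong law at each fixed rank shows that the averages of $\|Z_k\|_2^2$ over both samples tend to $0$.

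Hence $\varepsilon\to0$, $\gamma\to0$ and $\varepsilon/\gamma\to0$. Also $r^2\eta/\gamma=O(1/\log n)$, while $h^2/N$ and $h^{2-\bar p}$ decay polynomially. So every term of $T^{\rm G}/\sqrt n$ other than the quantile vanishes.

Eventually $0\preceq\mathcal K_0+3\eta\mathcal I-\mathcal K_P\preceq4\eta\mathcal I$. Given the data, $G_{\mathcal K_0+3\eta\mathcal I}$ then has the law of $PG_{\mathcal K}P+G'$, where $G'$ is an independent Gaussian with $\mathbb E\|G'\|_2^2\le4\eta r^2\to0$. This converges in law to $G_{\mathcal K}$. By Section 3.2, the quantile converges to $q_{\mathcal K}(\delta)$. Together with (7), this proves the theorem. ∎

### A.6 Proof of Proposition 5.4

(a) Let $Q$ be the given law. Put $\epsilon=1-s^{1/n}$ and $t=c(\kappa/\epsilon)^{1/p}$, and let $E$ be a rank-one projection. Let $Q_\pm$ be the mixture that draws from $Q$ with probability $1-\epsilon$ and equals $\pm tE$ otherwise.

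Both laws satisfy Assumption 4.1, and their means are $2\epsilon t$ apart. Since $Q_\pm^n\ge sQ^n$, the ball misses either given mean with $Q^n$-probability at most $\delta/s$. If it contains both, then $R\ge\epsilon t$.

(b) For an integer $K\ge2$, take $n=K^2$, $m_k=0$, and diagonal matrices of size $5^K$ whose coordinates evolve independently. At each step an active coordinate equals $1/K$ with probability $1-1/K$. Otherwise it equals $-(1-1/K)$, and it is zero at all later steps. All coordinates start active. By Jensen's inequality, Assumption 4.1 holds with $\mu=0$ and $c=(2/K)^{1/p}$.

A coordinate stays active throughout with probability at least $4^{-K}$. So $\|M_n\|\ge K$ with probability tending to $1$.

On the other hand, $nv\le2$, $a_n\le1$ and $d\le5^K$, so $L=O(K)$ and $\ell=O(\log K)$. The modified radius times $n$ is therefore

$$O\big(\sqrt K+K^{1-1/p}+K^{1/p}\log K\big)=o(K).\qquad∎$$

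## B Auxiliary results

**Lemma B.1.** Let $A\in\mathcal S$, and let $Z$ be a bounded random element of $\mathcal S$ with $\|Z\|\le\kappa<1$. Then

$$\mathbb E\operatorname{tr}\phi\big(A+Z-\mathbb EZ-\psi(Z)\big)\le\operatorname{tr}\phi(A)+\mathbb E\operatorname{tr}\psi(Z).$$

*Proof.* For matrices, (2), Lieb's theorem and $\log(1+x)\le x$ give

$$\mathbb E\operatorname{tr}e^{A-\mathbb EZ+Z-\psi(Z)}\le\mathbb E\operatorname{tr}e^{A-\mathbb EZ+\log(I+Z)}\le\operatorname{tr}e^{A-\mathbb EZ+\log(I+\mathbb EZ)}\le\operatorname{tr}e^A.$$

Subtract $\operatorname{tr}I+\operatorname{tr}A-\mathbb E\operatorname{tr}\psi(Z)$ from both sides.

In general, compress $A$ and $Z$ by finite-rank projections increasing to $I$. The compressions converge in $\mathcal S$, and neither of their norms increases. The functions $\psi$, $\sqrt\psi$ and $\sqrt\phi$ are Lipschitz on the relevant compact intervals, and $\operatorname{tr}f(A')=\|\sqrt f(A')\|_2^2$ for $f\in\{\phi,\psi\}$. So all the traces converge, by Section 3.1, and they are uniformly bounded. Bounded convergence completes the proof. ∎

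In the next two lemmas, Assumption 4.1 holds with $2<p\le3$, and $P$ is a fixed projection of rank at most $r$. Let $\rho$ be a predictable self-adjoint operator supported on a fixed finite-dimensional subspace. Its spectral decomposition and Minkowski's inequality give

$$\mathbb E_{k-1}\operatorname{tr}(\rho X_k)=\operatorname{tr}(\rho\mu),\qquad\big(\mathbb E_{k-1}|\operatorname{tr}(\rho X_k)|^p\big)^{1/p}\le c\|\rho\|_1.\tag{8}$$

**Lemma B.2 (The corner).** Fix a covariance $\mathcal K_0$ on $P\mathcal SP$, and numbers $\alpha\in(0,1)$, $\eta>0$ and $\gamma\in(0,1/4]$ with $3rcN^{1/p-1/2}\le\gamma\sqrt\eta$. Let $\mathcal K_1$ be the sample covariance of $(PX_kP)_{k\le N}$, and let $q=q_{\mathcal K_0+3\eta\mathcal I}(\alpha)$. Then

$$\mathbb P\Big(\|\mathcal K_1-\mathcal K_0\|\le\eta,\ \ \frac{\|PM_NP\|}{\sqrt N}>q+2r\sqrt{\eta/\gamma}\Big)\le\alpha+3\gamma.$$

*Proof.* Put $\xi_k=P(X_k-\mu)P/\sqrt N$, $x_k=\sum_{i\le k}\xi_i$ and $y_k=\|\xi_k\|_2/\sqrt\eta$.

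The normalized self-adjoint matrix units form an orthonormal basis of $P\mathcal SP$. There are at most $r^2$ of them, and each has trace norm at most $\sqrt2$. By (8) and Minkowski's inequality in $L^{p/2}$, the $L^p$ norm of $\|\xi_k\|_2$ is at most $2\sqrt2\,rc/\sqrt N$. Hence

$$\sum_{k\le N}\mathbb Ey_k^p\le\gamma^p.\tag{9}$$

Define

$$F(x,\mathcal Q)=\mathbb P(\|x+G_{\mathcal Q}\|>q),\qquad\mathcal Q_k=\mathcal K_0+3\eta\mathcal I-\sum_{i\le k}\xi_i\otimes\xi_i.$$

Suppose $\mathcal Q\succeq\eta\mathcal I$, and differentiate the Gaussian density $j\ge1$ times in a direction $\xi$. We may subtract $1/2$ from the indicator, and the $j$-th Hermite polynomial has $L^2$ norm $\sqrt{j!}$. This gives

$$|\partial_\xi^jF(x,\mathcal Q)|\le\tfrac12\sqrt{j!}\,\big(\|\xi\|_2/\sqrt\eta\big)^j.\tag{10}$$

Let $\tau$ be the first $k$ with $\mathcal Q_k\not\succeq\eta\mathcal I$. Write $F_k=F(x_k,\mathcal Q_k)$ for $k<\tau$, and $\zeta_k=\partial_{\xi_k}F(x_{k-1},\mathcal Q_{k-1})$ for $k\le\tau$. The variables $\zeta_k1_{\{k\le\tau\}}$ are martingale differences.

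For $k<\tau$, put $f(s)=F(x_{k-1}+s\xi_k,\mathcal Q_k)$, and let $g$ be an independent standard normal variable. Since $\mathcal Q_{k-1}=\mathcal Q_k+\xi_k\otimes\xi_k$,

$$F_k-F_{k-1}-\zeta_k=f(1)-\mathbb E_gf(g)-\mathbb E_gf'(g).$$

The right side vanishes when $f$ is a quadratic polynomial. By Taylor's theorem and (10), it is at most

$$\Big(\frac16+\frac{\mathbb E|g|^3}6+\frac12\Big)\sup|f'''|\le2y_k^3.$$

It is also at most $1+y_k/2$. Using the first bound when $y_k\le1$ and the second otherwise, it is at most $2y_k^p$.

If $\tau\le N$, then $F_{\tau-1}+\zeta_\tau+y_\tau/2\ge0$ by (10). Since $F_0=\alpha$, in all cases

$$F_N1_{\{\tau>N\}}\le\alpha+\sum_{k\le\tau\wedge N}\zeta_k+2\sum_{k\le N}y_k^p+\frac12\max_{k\le N}y_k.$$

By (9), $\mathbb E[F_N1_{\{\tau>N\}}]\le\alpha+2\gamma^p+\gamma/2\le\alpha+\gamma$.

Markov's inequality and (9) also give

$$\mathbb P(\|x_N\|_2^2>N\eta)\le\frac1N\sum_{k\le N}\mathbb Ey_k^2\le\gamma.$$

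Let $E$ be the event in the statement, intersected with $\{\|x_N\|_2^2\le N\eta\}$. The identity $\sum_k\xi_k\otimes\xi_k=\mathcal K_1+x_N\otimes x_N/N$ shows that $\eta\mathcal I\preceq\mathcal Q_N\preceq4\eta\mathcal I$ on $E$. Thus $\tau>N$ on $E$.

A Gaussian with covariance at most $4\eta\mathcal I$ has norm above $2r\sqrt{\eta/\gamma}$ with probability at most $\gamma$. So $F_N\ge1-\gamma$ on $E$. Hence $(1-\gamma)\mathbb P(E)\le\alpha+\gamma$, and $\mathbb P(E)\le\alpha+2\gamma$. Adding the probability of $\{\|x_N\|_2^2>N\eta\}$ proves the lemma. ∎

**Lemma B.3 (The remainder).** Let $Z_k=X_k-PX_kP$, and fix $h,\varepsilon,\gamma>0$. With probability at least $1-\gamma$, either $\sum_{k\le N}(\|Z_k\|\wedge h)^2>N\varepsilon$, or

$$\|M_N-PM_NP\|\le\sqrt{\frac{N\varepsilon+h^2+N(2c)^ph^{2-p}}{\gamma}}+\frac72\Big(h^2+\sum_{k\le N}\|Z_k\|_2^2\Big)^{1/2}.$$

*Proof.* Let $\Pi$ be a finite-rank projection, and put $x_k=\Pi(M_k-PM_kP)\Pi$. It suffices to prove the claim with $\|x_N\|$ on the left. Indeed, the failure events increase to the original one as $\Pi\uparrow I$.

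On $\Pi\mathcal S\Pi$, define for $\lambda>0$

$$\Phi_\lambda(x)=\max_{\|\rho\|_1\le1}\Big\{\operatorname{tr}(\rho x)-\frac\lambda2\|\rho\|_2^2\Big\}.$$

This function is convex in $x$ and nonincreasing in $\lambda$. It satisfies $\Phi_\lambda(0)=0$ and $\|x\|\le\Phi_\lambda(x)+\lambda/2$. Its gradient is the maximizer, and is $1/\lambda$-Lipschitz in $\|\cdot\|_2$.

Set

$$\nu=\Pi(\mu-P\mu P)\Pi,\qquad\lambda_k^2=h^2+\sum_{i\le k}\|Z_i\|_2^2,\qquad\rho_k=\nabla\Phi_{\lambda_{k-1}}(x_{k-1}-\nu),\qquad z_k=\operatorname{tr}(\rho_kZ_k).$$

The operator $\rho_k$ is predictable, with $\|\rho_k\|_1\le1$. Applying (8) to $\rho_k-P\rho_kP$ gives $\mathbb E_{k-1}z_k=\operatorname{tr}(\rho_k\nu)$ and $\mathbb E|z_k|^p\le(2c)^p$.

Write $\Phi=\Phi_{\lambda_{k-1}}$. Smoothness and convexity at $x_{k-1}-\nu$ give

$$\Phi(x_k)\le\Phi(x_{k-1}-\nu)+z_k+\min\Big\{\frac{\|Z_k\|_2^2}{2\lambda_{k-1}},\,2\|Z_k\|_2\Big\},\qquad\Phi(x_{k-1}-\nu)\le\Phi(x_{k-1})-\operatorname{tr}(\rho_k\nu).$$

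For $t\ge0$, considering the cases $t\le4\lambda$ and $t>4\lambda$ shows that

$$\min\Big\{\frac{t^2}{2\lambda},2t\Big\}\le\frac{3t^2}{2\lambda+t}\le3\big(\sqrt{\lambda^2+t^2}-\lambda\big).$$

So the minimum above is at most $3(\lambda_k-\lambda_{k-1})$. Summing over $k$ and using $\Phi_{\lambda_k}\le\Phi_{\lambda_{k-1}}$ yields the pathwise bound

$$\|x_N\|\le\sum_{k\le N}(z_k-\mathbb E_{k-1}z_k)+\frac72\lambda_N.\tag{11}$$

Let $\tau$ be the first $k\le N$ with $\sum_{i\le k}(\|Z_i\|\wedge h)^2>N\varepsilon$, and let $\tau=N$ if there is none. Since $|z_k|\le\|Z_k\|$, we have $z_k^2\le(\|Z_k\|\wedge h)^2+|z_k|^ph^{2-p}$. Therefore

$$\mathbb E\Big(\sum_{k\le\tau}(z_k-\mathbb E_{k-1}z_k)\Big)^2\le\mathbb E\sum_{k\le\tau}z_k^2\le N\varepsilon+h^2+N(2c)^ph^{2-p}.$$

If the first alternative of the lemma fails, then $\tau=N$. Chebyshev's inequality and (11) complete the proof. ∎
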